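# The cost of covariate subsets in stability selection: a sharp sample size threshold in the Gaussian linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended stability selection splits the observations into $L$ subsamples and the $D$ covariates into $V$ subsets, runs a base method on every block, repeats this $T$ times, and thresholds the selection frequencies. We determine how well it can perform when the base method is arbitrary. We consider the linear model with independent standard Gaussian covariates and noise. There are at most $s$ nonzero coefficients, each of modulus at least one, with Euclidean norm at most $\kappa$. Let $L$ and $V\ge2$ be fixed, $\log D\le s=o(\kappa^2)$ and $\kappa^{10}\le T=D^{o(1)}$. We prove that the sharp sample size threshold for uniformly consistent support recovery is
$$N^*=2\kappa\sqrt{sL(1-1/V)}\,\log D .$$
Without covariate subsets, $O(s\log D)$ observations suffice for every $\kappa$. We also show that with $T\le D^\nu$ iterations the sample size must still be polynomial in $\kappa$, provided $50(\nu+1)\log D\le s\le\kappa^2$.

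## 1 Introduction

### 1.1 Motivation

Stability selection (Meinshausen and Bühlmann 2010; Shah and Samworth 2013) keeps the covariates that a base method selects often on random half-samples. Beinrucker, Dogan and Blanchard (2016) extended it so that each call sees a fraction $1/L$ of the observations and a fraction $1/V$ of the covariates. This saves memory and allows parallel computation. They showed in a score model that covariate subsets can even improve the selection, and they left open how the sizes of the subsamples and subsets should be chosen.

In regression, the relevant covariates missing from a subset act as noise. It is not clear that this must harm the final selection. The missing covariates change from call to call, so their effects could cancel in the vote, particularly if the base method is designed for the purpose. We ask how much of the loss the best base method can avoid.

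### 1.2 Contributions

We answer this question in the linear model with independent Gaussian covariates. We prove a lower bound on the sample size that holds for every base method, whatever its computational cost. We then construct a polynomial-time base method that attains the bound, including the constant. The threshold gives the exact price of both parameters $L$ and $V$.

### 1.3 Overview of results

Let the nonzero coefficients have modulus at least one and norm at most $\kappa$, and let there be at most $s$ of them. Suppose that $L$ and $V\ge2$ are fixed, $\log D\le s=o(\kappa^2)$ and $\kappa^{10}\le T=D^{o(1)}$. Theorem 1 gives the threshold
$$N^*=\sqrt{L(1-1/V)}\cdot\sqrt{(2s\log D)(2\kappa^2\log D)} .$$
The last factor is the geometric mean of the sample sizes associated with the Lasso and with marginal screening. Voting can therefore remove part of the loss, but not all of it. Already for $V=2$, the remaining loss is of order $\kappa/\sqrt s$.

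Theorem 2 allows $T\le D^\nu$. If $50(\nu+1)\log D\le s\le\kappa^2$, a sample size of order $\kappa^{2/(2\nu+3)}$ is still necessary.

### 1.4 Organization of the paper

Section 2 describes the algorithm, earlier work and our base method. Section 3 states and interprets the theorems, and Section 4 concludes. The proofs are in the appendix.

## 2 Methods

### 2.1 Description of the algorithm

The dataset $\mathscr D$ consists of $N$ independent observations from
$$Y=\langle X,\beta\rangle+\xi,\qquad X\sim\mathcal N(0,I_D),\quad \xi\sim\mathcal N(0,1),$$
with $X$ and $\xi$ independent. We write $x_j,y,\xi\in\mathbb R^N$ for the corresponding columns, and $S$ for the support of $\beta$. The parameter class is
$$\mathfrak B(s,\kappa)=\{\beta:\ |S|\le s,\ \ |\beta_j|\ge1\text{ for }j\in S,\ \ \|\beta\|_2\le\kappa\}.$$

The algorithm performs $T$ independent iterations. Each draws, uniformly and independently:

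- $L$ disjoint subsamples of $n=\lfloor N/L\rfloor$ observations;
- a partition of $\{1,\dots,D\}$ into $V$ subsets of size $\lfloor D/V\rfloor$ or $\lfloor D/V\rfloor+1$.

For each subsample and each subset, one *call* of the base method receives this block of the design together with the responses, and selects some of its covariates. Covariate $d$ takes part in $LT$ calls. Let $\Pi(d)$ be the fraction of them that select it. The output is $\hat S=\{d:\Pi(d)\ge\tau\}$.

The base method may be any measurable rule. It may use the labels of the covariates, fresh random numbers in each call, and the values of $N,D,s,\kappa,L,V,T$. The threshold $\tau\in(0,1)$ may depend on these values, but not on the data. We study the minimax error
$$\mathcal R=\inf_{\text{base method},\,\tau}\ \sup_{\beta\in\mathfrak B(s,\kappa)}\mathbb P_\beta[\hat S\ne S],$$
and abbreviate $q=1-1/V$.

### 2.2 Comparison to previous work

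The error bounds of Beinrucker et al. (2016) concern $V=1$ and are expressed through the selection probabilities of the base method. Their analysis of covariate subsets treats a single selection step with additive score noise.

Yao and Allen (2020) control the familywise error of voting on small random blocks, under an assumption on the base selection probabilities. Tian and Feng (2021) give sufficient conditions for screening with random subspaces. The closest negative result is by Sutera et al. (2017). For tree ensembles with infinitely many observations, they compute how many random subsets are needed to find a chain of conditionally relevant covariates. To our knowledge, no sample size lower bound valid for all base methods was known.

Two benchmarks are relevant.

- **No covariate subsets.** On $n\ge Cs\log D$ observations, the Lasso has $\ell_2$ error below $1/2$ with probability tending to one, whatever $\kappa$ is (Bickel et al. 2009; Raskutti et al. 2010). Thresholding it at $1/2$ recovers $S$. For $V=1$ and $\tau=1/2$, Markov's inequality applied to the fraction of failing calls gives $\mathcal R\to0$ once $\lfloor N/L\rfloor\ge Cs\log D$. The sharp threshold of the plain Lasso at high signal-to-noise ratio is $2s\log(D-s)$ (Wainwright 2009).
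- **Marginal screening.** When $\|\beta\|_2=\kappa$ is large, the largest spurious value of $|\langle x_j,y\rangle|/N$ is about $\kappa\sqrt{2\log D/N}$. Detecting a unit coefficient in this way takes about $2\kappa^2\log D$ observations; see also Fletcher et al. (2009).

Several of our tools come from elsewhere. Lemma 2 is a version of the assumption-free stability of bagging, proved for observations by Soloff et al. (2024) and for covariates by Ma and Sun (2026). We turn this stability into an obstruction: it also applies to relevant covariates, as long as a call cannot locate them. Lemma 4 is a mixture argument of the kind used in sparse detection (Ingster et al. 2010). Theorem 2 uses the parity argument of Minsky and Papert (1969); see also Aspnes et al. (1994). Our base method combines debiased thresholding with sample splitting, as in Ndaoud and Tsybakov (2020), with the estimator of Horvitz and Thompson (1952).

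### 2.3 A base method with corrected votes

The aim is to make the average vote for $d$ proportional, up to an offset, to the squared correlation of $x_d$ with a residual from which *all* detectable covariates have been removed. No call can compute this residual, but each call can estimate the squared correlation without bias.

Fix $\varepsilon\in(0,1)$ and an integer $K\ge3$ with
$$(1+1/K)^3\le(1-2/K)(1+\varepsilon).\tag{1}$$
Put
$$n_0=\Big\lfloor\frac{(1+\varepsilon)N^*}{LK}\Big\rfloor,\quad n'=Kn_0,\quad n_1=(K-2)n_0,\quad u=(1+1/K)\log D .$$
Let $\theta_0=3C_0\kappa\sqrt{\log D/n_0}$, where $C_0$ is the absolute constant in (9).

A call with covariate subset $F$ forms $K$ disjoint folds $I_1,\dots,I_K$ of $n_0$ observations each, indexed cyclically. It draws a uniform subset $G\subset F$ of size $\lfloor|F|/K\rfloor$ and sets $H=F\setminus G$. A subscript on an inner product or norm indicates the observations used.

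**Step 1.** For each $k$, set $\alpha_j=\langle x_j,y\rangle_{I_{k+1}}/n_0$ if $j\in H$ and this number exceeds $\theta_0$ in modulus. Set $\alpha_j=0$ otherwise.

**Step 2.** Let $e=y-\sum_j\alpha_jx_j$, and let $I'$ be the union of the folds other than $I_k$ and $I_{k+1}$. For $j=1,\dots,D$ define
$$w_j=\alpha_j+\frac{\langle x_j,e\rangle_{I'}}{n_1},\qquad \hat\beta^{(k)}_j=w_j\,\mathbf 1\Big\{|w_j|>\frac{\sqrt{2u}\,\|e\|_{I'}}{n_1}\Big\}.$$
The call can compute these numbers for $j\in F$.

**Step 3.** For $d\notin H$ define
$$\gamma_d=\frac1{n'}\sum_{k=1}^K\Big\langle x_d,\ y-\sum_{j\ne d}\hat\beta_j^{(k)}x_j\Big\rangle_{I_k}=a_0-\sum_{j\notin H\cup\{d\}}a_j .$$
Here $a_j=\sum_k\hat\beta_j^{(k)}\langle x_d,x_j\rangle_{I_k}/n'$, and $a_0$ collects the terms involving $y$ and $j\in H$. For $d\in G$ the call computes
$$\hat\Gamma_d=a_0^2+\frac1{p_1}\sum_{j\in G\setminus\{d\}}(a_j^2-2a_0a_j)+\frac1{p_2}\sum_{\substack{j,j'\in G\setminus\{d\}\\ j\ne j'}}a_ja_{j'},$$
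where $p_1=\frac{|G|-1}{D-|H|-1}$ and $p_2=p_1\frac{|G|-2}{D-|H|-2}$.

**Step 4.** Select $d\in G$ with probability $\frac12+[\hat\Gamma_d]/(2\kappa^4)$, where $[\cdot]$ denotes truncation to $[-\kappa^4,\kappa^4]$. Select each $d\in H$ with probability $\frac12$.

The final threshold is $\tau=\frac12+\frac{c_\varepsilon}{2K\kappa^4}$, where $c_\varepsilon$ is the midpoint of $1/(1+\varepsilon)$ and $1$.

## 3 Analysis

### 3.1 The sharp threshold

**Theorem 1.** *Fix $L\ge1$, $V\ge2$ and $\varepsilon\in(0,1)$. Let $D\to\infty$, with $N,s,\kappa,T$ depending on $D$ and satisfying*
$$s\ge\log D,\qquad \kappa^2/s\to\infty,\qquad \log\kappa=o(\log D),\qquad\log T=o(\log D).\tag{2}$$
*Put $N^*=2\kappa\sqrt{sL(1-1/V)}\,\log D$.*

*(i) If $N\le(1-\varepsilon)N^*$, then $\liminf\mathcal R\ge1/(26L)$.*

*(ii) If $N\ge(1+\varepsilon)N^*$ and $T\ge\kappa^{10}$, then $\mathcal R\to0$. The base method of Section 2.3 achieves this.*

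*Interpretation of the theorem.* The hard coefficient vectors have three scales. Large coefficients carry almost all of the norm, so a call faces extra noise of variance about $q\kappa^2$. The call cannot locate medium coefficients of size $b$ when $b^2<2q\kappa^2\log D/n$. We show that the vote then behaves as if the medium covariates had been deleted from the design. They become noise of variance about $sb^2$, which hides a unit coefficient unless $N>2sb^2\log D$. The two conditions meet at $N^*$.

For example, take $s=\lceil\log^2D\rceil$, $\kappa=s^2$ and $T=\kappa^{10}$. Standard stability selection with the thresholded Lasso succeeds with order $\log^3D$ observations. With $V=2$, the best base method needs order $\log^6D$. Marginal screening needs order $\log^9D$.

**Remark 1 (choice of $L$ and $V$).** Almost the whole cost of covariate subsets is paid in passing from $V=1$ to $V=2$. Any further increase of $V$ multiplies $N^*$ by less than $\sqrt2$, whereas $N^*$ grows like $\sqrt L$. If memory fixes the product $LV$, then $Lq=LV\cdot(V-1)/V^2$ is decreasing for $V\ge2$. So if the covariates are split at all, the threshold is smallest when $V$ is as large as possible.

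### 3.2 Polynomially many iterations

The proof of Theorem 1(i) uses $T=D^{o(1)}$, since a long run can resolve very small differences between frequencies. A polynomial dependence on $\kappa$ nevertheless persists for every polynomial budget.

**Theorem 2.** *Fix integers $L\ge1$, $V\ge2$ and $\nu\ge1$. There is $c>0$ such that, for all sufficiently large $D$, the conditions*
$$50(\nu+1)\log D\le s\le\kappa^2,\qquad T\le D^\nu,\qquad 1\le N\le c\,\kappa^{2/(2\nu+3)}$$
*imply $\mathcal R\ge c$.*

The proof uses a chain of geometrically decreasing coefficients. Whether the last covariate is relevant encodes the parity of bits stored in the other columns of the chain.

## 4 Discussion/Conclusion

For independent Gaussian covariates and under (2), the cost of covariate subsets cannot be removed by a better base method. It arises when the relevant effects have very different sizes, and Theorem 1 gives its exact value once $T\ge\kappa^{10}$.

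The results concern the worst case over $\mathfrak B(s,\kappa)$ and a threshold that does not depend on the data. They do not cover schemes that carry selected covariates into later subsets, such as those of Sutera et al. (2017) and Yao and Allen (2020), and they give a reason to consider such schemes. The base method of Section 2.3 serves to show sharpness: it uses $s$ and $\kappa$ and needs many iterations. We do not claim that the Lasso, used as base method, attains $N^*$. The exact exponent of $\kappa$ for polynomial $T$ remains open.

## Appendix A Proofs of theoretical results

All asymptotic statements are uniform in the base method, in $\tau$ and in $\beta$. Constants $C$ may depend on the fixed parameters. Under (2) we have $s=D^{o(1)}$.

### A.1 Preliminaries

Let $\pi_d=\mathbb E[\Pi(d)\mid\mathscr D]$. Put $c_L=1/(13L)$ and $\Delta=1/(3LT)$.

**Lemma 1 (the mean vote controls the decision).** *There is a deterministic $t_0$ such that, for every dataset and every $d$,*
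$$\pi_d\ge t_0\ \Rightarrow\ \mathbb P[d\in\hat S\mid\mathscr D]\ge c_L,\qquad \pi_d\le t_0+\Delta\ \Rightarrow\ \mathbb P[d\notin\hat S\mid\mathscr D]\ge c_L .$$

*Proof.* Feige (2006, Theorem 1) proved that independent nonnegative variables $Z_t$ with means at most one satisfy, for every $\delta>0$,
$$\mathbb P\Big[\sum Z_t<\sum\mathbb EZ_t+\delta\Big]\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}.$$
For $\delta=1/(3L)$ the right side is at least $c_L$.

Given $\mathscr D$, we have $T\Pi(d)=\sum_t\zeta_t$ with $\zeta_t$ i.i.d. on $\{0,1/L,\dots,1\}$. Let $z=\lceil LT\tau\rceil/L$. Then $d$ is selected if $\sum\zeta_t>z-1/L$, and is not selected if $\sum\zeta_t<z$. Take $t_0=(z-2/(3L))/T$ and apply the inequality to $1-\zeta_t$ and to $\zeta_t$, respectively. ∎

**Lemma 2 (deleting one covariate).** *Let $|W|=w\ge2$ and $1\le r\le2w/3$. Let $\varphi$ map the $r$-subsets of $W$ to $[0,1]$, and let $g(W')$ be its average over the $r$-subsets of $W'\subset W$. Then*
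$$\sum_{v\in W}\big(g(W)-g(W\setminus\{v\})\big)^2\le1 .$$

*Proof.* Let $R$ be a uniform $r$-subset and $p=r/w$. The difference indexed by $v$ equals $\operatorname{Cov}(\varphi(R),\mathbf 1\{v\in R\})/(1-p)$. The covariance matrix of the indicators has largest eigenvalue $p(1-p)w/(w-1)$. Since $\operatorname{Var}\varphi(R)\le1/4$, Cauchy–Schwarz bounds the sum by $\frac{p}{4(1-p)}\cdot\frac w{w-1}\le1$. ∎

**Types of calls.** Both lower bounds use a fixed set $\mathcal B$ of $m_0=o(D)$ *large* covariates with a common coefficient $B$. For $d\notin\mathcal B$, put $U=\{1,\dots,D\}\setminus(\mathcal B\cup\{d\})$. A call involving $d$ has a subsample $I$ and a subset $F=\{d\}\cup A\cup R$, with $A\subset\mathcal B$ and $R\subset U$. Its *type* is $\omega=(I,A,r)$, where $r=|R|$. For large $D$ we have $1\le r\le D/2$. Given the type, $R$ is a uniform $r$-subset of $U$.

Let $\varphi_\omega(R)$ be the probability that the base method selects $d$ on this block. Let $g_\omega(W)$ be its average over the $r$-subsets of $W\subset U$. Then
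$$\pi_d=\mathbb E_\omega\, g_\omega(U).\tag{3}$$

The function $\varphi_\omega$ depends only on the *visible data* $O$: the rows $I$ of $y$ and of the columns outside $\mathcal B\setminus A$. The omitted large covariates and $\xi$ contribute independent Gaussian noise of variance
$$\sigma_\omega^2=1+B^2(m_0-|A|).$$
Given $|F|$, the count $|A|$ is hypergeometric. Hoeffding's (1963) inequality gives, for fixed $\delta>0$,
$$\mathbb P[|A|>(1/V+\delta)m_0]\le\exp\big(-(2-o(1))\delta^2m_0\big).\tag{4}$$

### A.2 Proofs for Section 3.1: the lower bound

Choose $\delta\in(0,1/4)$ with $(1-\varepsilon)q<(1-\varepsilon/2)(q-\delta)(1-\delta)$. Set
$$m_0=\lceil\delta s\rceil,\qquad m=s-m_0-1,\qquad B^2=\frac{(1-\delta)\kappa^2}{m_0},\qquad b^2=\kappa\sqrt{\frac{Lq}{s}}.$$
By (2), $B,b\to\infty$ and $sb^2=o(\kappa^2)$.

Call a type *good* if $|A|\le(1/V+\delta)m_0$. By (4), the other types have total probability at most $D^{-\delta^3}$. Good types satisfy $\sigma_\omega^2\ge(q-\delta)(1-\delta)\kappa^2$. Since $N\le(1-\varepsilon)N^*$, for large $D$ and good $\omega$ we obtain
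$$\frac{nb^2}{2\sigma_\omega^2}\le\Big(1-\frac\varepsilon2\Big)\log D,\qquad \frac{N}{2mb^2}\le\Big(1-\frac\varepsilon2\Big)\log D.\tag{5}$$

Draw distinct indices $d,v_1,\dots,v_m$ uniformly outside $\mathcal B$, and put $M=\{v_1,\dots,v_m\}$. Let $z_1,\dots,z_D,\xi$ be independent standard Gaussian vectors in $\mathbb R^N$. For $\iota\in\{0,1\}$ define
$$y=B\sum_{j\in\mathcal B}z_j+b\sum_{v\in M}z_v+z_d+\xi,\qquad x_j=z_j+\mathbf 1\{j\in M\}\,\frac{\iota z_d}{mb}.$$
We use three laws.

- $P_1$ is the case $\iota=0$. It is our model with coefficients $B$ on $\mathcal B$, $b$ on $M$, and $\beta_d=1$.
- $P_0$ is our model with the same coefficients, except that $\beta_d=0$.
- $\tilde P$ is the case $\iota=1$. Here $y=B\sum_{\mathcal B}x_j+b\sum_Mx_v+\xi$, so $\tilde P$ differs from $P_0$ only in the law of the design.

For large $D$, the coefficient vectors of $P_0$ and $P_1$ belong to $\mathfrak B(s,\kappa)$. Define
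$$\pi_d^M=\mathbb E_\omega\,g_\omega(U\setminus M).$$
This quantity does not involve the columns in $M$, so it has the same law under $P_1$ and $\tilde P$. In the next two proofs, $a=\varepsilon/4$.

**Lemma 3 (deleting the medium covariates).** *There is $c>0$ such that, for large $D$, $\mathbb E|\pi_d-\pi_d^M|\le D^{-c}$ under both $P_1$ and $\tilde P$.*

*Proof.* By (3), it suffices to bound $\mathbb E|g_\omega(U)-g_\omega(U\setminus M)|$ for fixed $d$ and a fixed good type. With $W_i=U\setminus\{v_1,\dots,v_{i-1}\}$,
$$g_\omega(U)-g_\omega(U\setminus M)=\sum_{i=1}^m\big(g_\omega(W_i)-g_\omega(W_i\setminus\{v_i\})\big).$$
Fix $i$, condition on all $v_j$ with $j\ne i$, and write the $i$-th term as $h(O,v_i)$. We have $|h|\le1$. By Lemma 2, $\sum_{v\in W_i}h(O,v)^2\le1$ for every $O$.

Let $P$ denote either of the two laws. Let $Q$ be obtained from $P$ by removing the term $bz_{v_i}$ from $y$ and setting $x_{v_i}=z_{v_i}$. Under $Q$, the index $v_i$ is independent of $O$ and uniform on a subset of $W_i$ with at least $D/2$ elements. Hence
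$$\mathbb E_Qh^2\le2/D.\tag{6}$$

We next bound the likelihood ratio $\Lambda=dP/dQ$ of $(O,v_i)$. On the rows $I$, put
$$x=x_{v_i},\qquad \mu=\frac{\iota x_d}{mb},\qquad y'=y-B\sum_{j\in A}x_j-b\sum_{j\ne i}(x_{v_j}-\mu)-x_d .$$
The index $v_i$ and the visible columns other than $x$ have the same joint law under $P$ and $Q$. Given these:

- under $P$, $x\sim\mathcal N(\mu,I_n)$ and $y'\mid x\sim\mathcal N(b(x-\mu),\sigma_\omega^2I_n)$;
- under $Q$, $x\sim\mathcal N(0,I_n)$ and $y'\sim\mathcal N(0,\sigma_\omega^2I_n)$, independently.

Let $\lambda=a(1+a)b^2/(2\sigma_\omega^2)$, which tends to zero. Integrating first over $y'$ and then over $x$ gives
$$\mathbb E_Q[\Lambda^{1+a}\mid x_d]=(1-2\lambda)^{-n/2}\exp\Big\{\Big(\frac{a(1+a)}2+\frac{\lambda a^2}{1-2\lambda}\Big)\|\mu\|^2\Big\}\le(1-2\lambda)^{-n/2}e^{2\|\mu\|^2}.$$
By (5) and $m\to\infty$, we have $\mathbb Ee^{2\|\mu\|^2}\le(1-4/(mb)^2)^{-n/2}=D^{o(1)}$. Using (5) again,
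$$\mathbb E_Q\Lambda^{1+a}\le D^{a(1+a)(1-\varepsilon/2)+o(1)}.$$
Since $|h|^{(1+a)/a}\le h^2$, Hölder's inequality and (6) yield
$$\mathbb E_P|h|\le D^{a(1-\varepsilon/2)+o(1)}(2/D)^{a/(1+a)}\le D^{-\varepsilon^2/16+o(1)}.$$
Sum over the $m=D^{o(1)}$ terms, and add $D^{-\delta^3}$ for the types that are not good. ∎

**Lemma 4 (masking).** *The total variation distance between the laws of $(M,\mathscr D)$ under $\tilde P$ and $P_0$ tends to zero.*

*Proof.* Fix $M$. Let $\mathcal C$ be the complement of $\mathcal B\cup M$, so that $|\mathcal C|\ge D/2$. Put $\bar x=m^{-1/2}\sum_Mx_v$ and $t=1/(b\sqrt m)$. The likelihood ratio is
$$\bar\Lambda=\frac1{|\mathcal C|}\sum_{d\in\mathcal C}\Lambda_d,\qquad \Lambda_d=\exp\big(t\langle\bar x,x_d\rangle-t^2\|x_d\|^2/2\big).$$
Under $P_0$ and given $\bar x$, the $\Lambda_d$ are i.i.d. with mean
$$\psi=(1+t^2)^{-N/2}\exp\Big(\frac{t^2\|\bar x\|^2}{2(1+t^2)}\Big).$$
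We have $\mathbb E\psi=1$ and $\mathbb E\psi^2=(1-t^4)^{-N/2}$. The latter tends to one, because (5) and (2) give $Nt^4=O(\log D/(\kappa\sqrt s))\to0$.

For independent centred variables and $1\le p\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum Z_j|^p\le2\sum\mathbb E|Z_j|^p$. Applying this conditionally on $\bar x$, and then (5),
$$\mathbb E|\bar\Lambda-\psi|^{1+a}\le8|\mathcal C|^{-a}\big(1-a(1+a)t^2\big)^{-N/2}\le D^{-a+a(1+a)(1-\varepsilon/2)+o(1)}\to0 .$$
Thus $\mathbb E|\bar\Lambda-1|\to0$. ∎

*Proof of Theorem 1(i).* Let $\rho$ be the maximal error probability of a given base method and threshold. Since $P_1[d\notin\hat S]\le\rho$, Lemma 1 gives
$$P_1[\pi_d\le t_0+\Delta]\le\rho/c_L .$$
As $\Delta=D^{-o(1)}$, Lemma 3 and Markov's inequality show that $|\pi_d-\pi_d^M|\le\Delta/2$ with probability $1-o(1)$ under both $P_1$ and $\tilde P$. The law of $\pi_d^M$ is the same under both, so
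$$\tilde P[\pi_d<t_0]\le\rho/c_L+o(1).\tag{7}$$
By (7) and Lemma 1, $\tilde P[d\in\hat S]\ge c_L-\rho-o(1)$. The event $d\in\hat S$ implies $\hat S\not\subset\mathcal B\cup M$. Lemma 4 therefore gives
$$\rho\ \ge\ P_0[\hat S\not\subset\mathcal B\cup M]\ \ge\ c_L-\rho-o(1).$$
Hence $\rho\ge c_L/2-o(1)$. ∎

### A.3 Proofs for Section 3.1: the upper bound

We have $n'\le n$, so the method is well defined. Also $n_0\asymp\kappa\sqrt s\log D$, so $s\log D=o(n_0)$.

Consider a call chosen uniformly from one iteration. Its subsample $I$ is independent of $(F,G)$. Given $I$, $|F|$, $H$ and the event $d\in G$, the set $G\setminus\{d\}$ is uniform among the subsets of its size in the complement of $H\cup\{d\}$. The numbers $p_1,p_2$ are its inclusion probabilities for single indices and for pairs. Consequently
$$\mathbb E[\hat\Gamma_d\mid\mathscr D,I,|F|,H,d\in G]=\gamma_d^2.\tag{8}$$

We use the following form of Bernstein's inequality. Let $(Z_i,Z_i')$, $i\le\nu'$, be i.i.d. centred Gaussian pairs with variances $1$ and $\sigma^2$. There is an absolute constant $C_0$ such that, for $0<t\le\nu'$,
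$$\mathbb P\Big[\Big|\frac1{\nu'}\sum_iZ_iZ_i'-\mathbb EZ_1Z_1'\Big|>C_0\sigma\sqrt{t/\nu'}\Big]\le2e^{-t}.\tag{9}$$
It also controls squared norms. Put $\ell=\sqrt{\log D\log\kappa}$, so that $\log\kappa=o(\ell)$ and $\ell=o(\log D)$.

**Lemma 5.** *Given the folds and $H$, there is an event $\mathcal E$, not depending on $G$, with $\mathbb P[\mathcal E^c]=o(\kappa^{-4})$, on which the following hold.*

*(a) All $\alpha$ and $\hat\beta^{(k)}$ are supported in $S$.*

*(b) Let $r\in\mathbb R^N$ equal $y-\sum_j\hat\beta^{(k)}_jx_j$ on each $I_k$, and zero elsewhere. Then $\|r\|^2\le n'\Theta_H$, where*
$$\Theta_H=(1+o(1))\Big(1+\frac{2us}{n_1}\big(\|\beta_{H^c}\|^2+o(\kappa^2)\big)\Big)$$
*and the $o(\cdot)$ terms are deterministic.*

*(c) $\gamma_d^2\ge1-o(1)$ for all $d\in S\setminus H$.*

*(d) $|\hat\Gamma_d|\le\kappa^4$ for all possible $G$ and all $d\in G$.*

*Proof.* Fix $k$. By (9) with $t=3\log D$, all correlations in Step 1 are within $\theta_0$ of $\beta_j$, except with probability $2D^{-2}$. Then $\alpha$ is supported in $S\cap H$, and
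$$\sigma^2:=1+\|\beta-\alpha\|^2\le1+\|\beta_{H^c}\|^2+4s\theta_0^2=\|\beta_{H^c}\|^2+o(\kappa^2).$$

Condition on $I_{k+1}$. On $I'$, the entries of $e$ are independent $\mathcal N(0,\sigma^2)$ variables, with covariance $\beta_j-\alpha_j$ with the entries of $x_j$. For $j\notin S$, the ratio $\langle x_j,e\rangle_{I'}/\|e\|_{I'}$ is standard Gaussian. Hence $\hat\beta^{(k)}$ is supported in $S$, except with probability $De^{-u}=D^{-1/K}$. This gives (a).

By (9) with $t=\ell$, except with probability $Cse^{-\ell}$,
$$\|e\|_{I'}^2\le(1+o(1))n_1\sigma^2,\qquad |w_j-\beta_j|\le C\sigma\sqrt{\ell/n_1}\quad(j\in S).$$
Since $\ell=o(u)$, it follows that $|\hat\beta_j^{(k)}-\beta_j|\le(1+o(1))\sigma\sqrt{2u/n_1}$ for $j\in S$. Thus
$$1+\|\hat\beta^{(k)}-\beta\|^2\le\Theta_H=O(\kappa\sqrt s)=O(n_0/\log D).$$

Now condition on all folds other than $I_k$, which fixes $\hat\beta^{(k)}$. On $I_k$, the residual has independent Gaussian entries of variance at most $\Theta_H$. So (9) with $t=\ell$ gives (b), after enlarging the factor $1+o(1)$.

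For $d\in S$, the vector $y-\sum_{j\ne d}\hat\beta^{(k)}_jx_j$ on $I_k$ is $\beta_dx_d$ plus independent noise of variance at most $\Theta_H$. By (9) with $t=\ell$, its inner product with $x_d/n_0$ differs from $\beta_d$ by at most
$$C\sqrt{(\beta_d^2+\Theta_H)\ell/n_0}=o(|\beta_d|).$$
Averaging over $k$ gives (c).

Finally, except with probability $CD^{-2}$, every fold satisfies $\|x_j\|^2\le2n_0$ for all $j$ and $\|y\|^2\le4\kappa^2n_0$. Also $\|\hat\beta^{(k)}\|_1\le2\kappa\sqrt s$. Hence $|a_0|+\sum_j|a_j|\le C\kappa\sqrt s$. Since $p_1$ and $p_2$ are bounded away from zero, $|\hat\Gamma_d|\le C\kappa^2s=o(\kappa^4)$, which gives (d).

The total exceptional probability is at most $C(se^{-\ell}+D^{-1/K})=o(\kappa^{-4})$. ∎

*Proof of Theorem 1(ii).* Since $\mathbb P[d\in G\mid d\in F]=1/K+o(1)$, Step 4 gives
$$2K\kappa^4(\pi_d-\tfrac12)=(1+o(1))\,\mathbb E\big[[\hat\Gamma_d]\mid\mathscr D,d\in G\big].$$
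By Lemma 5 and Markov's inequality, $\kappa^4\,\mathbb P[\mathcal E^c\mid\mathscr D]\to0$ in probability. Conditioning on $d\in G$ increases this probability by at most a constant factor. By (8) and (d), with probability $1-o(1)$ and simultaneously for all $d$,
$$2K\kappa^4(\pi_d-\tfrac12)=(1+o(1))\,\mathbb E[\gamma_d^2\mathbf 1_{\mathcal E}\mid\mathscr D,d\in G]+o(1).\tag{10}$$
For $d\in S$, the right side is at least $1-o(1)$ by (c).

Let $d\notin S$. Define $r^\circ$ like $r$, but with $\alpha_j$ and $\hat\beta_j^{(k)}$ set to zero for $j\notin S$ during Steps 1 and 2. It depends on the data only through $y$ and the columns in $S$. On $\mathcal E$ we have $r^\circ=r$ and $\gamma_d=\langle x_d,r^\circ\rangle/n'$. The expectation in (10) is therefore at most $x_d^\top\Omega_dx_d$, where
$$\Omega_d=(n')^{-2}\,\mathbb E\big[r^\circ r^{\circ\top}\mathbf 1\{\|r^\circ\|^2\le n'\Theta_H\}\mid\mathscr D,d\in G\big].$$
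This matrix is independent of $x_d$.

Put $\lambda=\mathbb E[\Theta_H\mid d\in G]/(Ln')$. Then $\operatorname{tr}\Omega_d\le L\lambda$. The vector $r^\circ$ is supported in $I$, and $I$ is independent of $(H,G)$. So for every unit vector $x$, Cauchy–Schwarz gives
$$x^\top\Omega_dx\le\mathbb E\|x\|_I^2\cdot\mathbb E[\Theta_H\mid d\in G]/n'\le\lambda .$$
By Gaussian concentration for the $\sqrt\lambda$-Lipschitz function $x\mapsto\|\Omega_d^{1/2}x\|$, except with probability $e^{-u}=D^{-1-1/K}$,
$$x_d^\top\Omega_dx_d\le\big(\sqrt{L\lambda}+\sqrt{2u\lambda}\big)^2=(1+o(1))\,2u\lambda .$$

For $j\ne d$ we have $\mathbb P[j\notin H\mid d\in G]=q+1/(KV)+o(1)\le q(1+1/K)+o(1)$. Inserting $\Theta_H$ and $n'\sim(1+\varepsilon)N^*/L$, and using (1),
$$2u\lambda\le(1+o(1))\frac{4u^2s\kappa^2q(1+1/K)}{Ln'n_1}=\frac{(1+1/K)^3+o(1)}{(1-2/K)(1+\varepsilon)^2}\le\frac1{1+\varepsilon}+o(1).$$
By a union bound, with probability $1-o(1)$ the expression (10) is at most $1/(1+\varepsilon)+o(1)$ for all $d\notin S$.

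Finally, Hoeffding's inequality shows that, with probability at least $1-2/D$,
$$\max_d|\Pi(d)-\pi_d|\le\sqrt{\log D/T}=o(\kappa^{-4}).$$
Here we used $T\ge\kappa^{10}$ and $\log D=o(\kappa^2)$. Since $1/(1+\varepsilon)<c_\varepsilon<1$, the threshold $\tau$ separates $S$ from its complement with probability $1-o(1)$. ∎

### A.4 Proofs for Section 3.2

*Proof of Theorem 2.* Let $J=2\nu+2$, and let $\delta>0$ be a small constant depending on $J$ and $L$. Suppose $N\le\delta^2\kappa^{2/(J+1)}$. Put
$$m_0=\lceil10(\nu+1)\log D\rceil,\qquad B=\frac{\kappa}{2\sqrt{m_0}},\qquad\lambda=\frac{\delta}{\sqrt N},\qquad b=\lambda^{-J}.$$
Then $b\le\lambda\kappa$. Call a type good if $|A|\le3m_0/4$. Good types have $\sigma_\omega\ge\kappa/4$. By (4), the others have total probability at most $D^{-\nu-1}$.

*The family of datasets.* Fix $d\notin\mathcal B$. Draw distinct $v_1,\dots,v_J$ uniformly from $U$, and put $M=\{v_1,\dots,v_J\}$ and $v_{J+1}=d$. With independent standard Gaussian vectors $z_j,\xi$ as before, define for each $\eta\in\{-1,1\}^J$ a dataset $\mathscr D_\eta$ by
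$$x_{v_j}=z_{v_j}+\lambda\eta_jz_{v_{j+1}}\quad(j\le J),\qquad y=B\sum_{j\in\mathcal B}z_j+bz_{v_1}+z_d+\xi,$$
and $x_j=z_j$ for all other columns. Only column $v_j$ depends on $\eta_j$.

Write $\chi(\eta)=\prod_j\eta_j$. Since $J$ is even, successive substitution gives $y=\sum_j\beta_jx_j+\xi$, with coefficient $B$ on $\mathcal B$ and
$$\beta_{v_j}=b(-\lambda)^{j-1}\eta_1\cdots\eta_{j-1}\quad(j\le J),\qquad\beta_d=1+\chi(\eta).$$
For small $\delta$ and large $D$, this vector belongs to $\mathfrak B(s,\kappa)$.

The covariance of a design row differs from the identity in $O(J)$ entries, each of size $O(\lambda)$. By Pinsker's inequality, the law of $\mathscr D_\eta$ given $M$ is within total variation distance $C_J\lambda\sqrt N=C_J\delta$ of our model with the same $\beta$.

Let $\rho$ be the maximal error probability, and set $\Xi=\sum_\eta\chi(\eta)\pi_d(\mathscr D_\eta)$. By Lemma 1, except with probability $2^J(\rho+C_J\delta)/c_L$, we have $\pi_d(\mathscr D_\eta)>t_0+\Delta$ whenever $\chi(\eta)=1$, and $\pi_d(\mathscr D_\eta)<t_0$ whenever $\chi(\eta)=-1$. Hence
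$$\mathbb P[\Xi\ge\Delta]\ge1-2^J(\rho+C_J\delta)/c_L.\tag{11}$$

*The alternating sum is small.* Fix a good type and put $p=r/|U|\le2/3$. Let $R$ now include each element of $U$ independently with probability $p$. For the dataset $\mathscr D_\eta$, define $\Phi_\eta(R)=\varphi_\omega(R)/\mathbb P[|R|=r]$ if $|R|=r$, and $\Phi_\eta(R)=0$ otherwise. Then $\mathbb E_R\Phi_\eta=g_\omega(U)$. Since $r$ is the mode of $|R|$, we also have $\mathbb E_R\Phi_\eta^2\le D$. For $M'\subset U$ let
$$\hat\Phi_\eta(M')=\mathbb E_R\Big[\Phi_\eta(R)\prod_{v\in M'}\frac{\mathbf 1\{v\in R\}-p}{\sqrt{p(1-p)}}\Big].$$
The products are orthonormal, so $\sum_{M'}\hat\Phi_\eta(M')^2\le D$.

If $R$ omits some $v_j$, then $\Phi_\eta(R)$ does not depend on $\eta_j$, and $\sum_\eta\chi(\eta)\Phi_\eta(R)=0$. If $R\supset M$, the product over $M$ equals $((1-p)/p)^{J/2}$. Therefore
$$\sum_\eta\chi(\eta)\,\mathbb E_R\Phi_\eta=\Big(\frac p{1-p}\Big)^{J/2}\sum_\eta\chi(\eta)\hat\Phi_\eta(M).\tag{12}$$

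Fix $\eta$. The coefficient $\hat\Phi_\eta(M)$ is a function of $M$ and the visible data. Let $Q$ be the law under which all columns are independent standard Gaussian, $y=B\sum_{\mathcal B}x_j+\xi$, and $M$ is independent of the data. Then
$$\mathbb E_Q\hat\Phi_\eta(M)^2\le D\Big/\binom{|U|}J\le CD^{1-J}.$$

Given $M$, consider a row of
$$\Big(x_{v_1},\dots,x_{v_J},\ x_d,\ \big(y-B\textstyle\sum_{j\in A}x_j\big)/\sigma_\omega\Big).$$
Under $Q$ it is standard Gaussian. Under the law of $\mathscr D_\eta$ it is centred Gaussian with covariance $I+E$, where all entries of $E$ are $O(\lambda)$ because $b/\sigma_\omega\le4\lambda$. The remaining visible columns are independent of this vector and have the same law in both cases. For small $\delta$, the likelihood ratio thus has second moment
$$\det(I-E^2)^{-n/2}\le\exp(C_Jn\lambda^2)\le2$$
under $Q$. By Cauchy–Schwarz, $\mathbb E|\hat\Phi_\eta(M)|\le CD^{(1-J)/2}=CD^{-\nu-1/2}$.

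Combining this with (12), (3) and the bound on the types that are not good gives $\mathbb E|\Xi|\le CD^{-\nu-1/2}$. Since $\Delta\ge D^{-\nu}/(3L)$, we get $\mathbb P[\Xi\ge\Delta]\to0$. Choose $\delta$ so small that also $C_J\delta\le c_L2^{-J-2}$. Then (11) yields $\rho\ge c_L2^{-J-1}$ for large $D$. The theorem follows with $c=\min\{\delta^2,\,c_L2^{-J-1}\}$. ∎
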